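\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\vp}{\varepsilon}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Quantum Expanders and Spectral Gaps\\ in All Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $u_1,\dots,u_n$ be $N\times N$ unitary matrices, $n\ge 11$, and let $W\in U(nN)$ be their direct sum. For an irreducible representation $\pi$ of $U(nN)$ of dimension $>1$, we compress $\pi(W)$ to the vectors fixed by $SU(n)\otimes I$. For the adjoint representation this gives the operator whose norm defines a quantum expander. We prove that a spectral gap in this one representation forces a gap in all of them, with a bound independent of $N$ and $\pi$. The same holds on a product of any number of unitary groups, for pairwise separated quantum expanders. If $n$ is a large fixed integer and the $u_j$ are independent Haar unitaries, then almost surely, for all large $N$, the supremum of these norms over $\pi$ is attained by the adjoint representation. It therefore tends to $2\sqrt{n-1}/n$.
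\end{abstract}

The purpose of this paper is to show that the inequality defining a quantum expander, which involves a single representation, implies a spectral gap in all the representations of a slightly larger unitary group. For $u=(u_1,\dots,u_n)\in U(N)^n$ let
$$\lambda(u)=\Big\|\frac1n\sum\nolimits_j u_j\otimes\bar u_j\,(1-P)\Big\|,$$
where $P$ projects the Hilbert--Schmidt class onto the multiples of the identity. For independent Haar unitaries and large $N$, Hastings \cite{Ha} showed that $\lambda(u)$ is at most about $2\sqrt{n-1}/n$. Pisier \cite{P2} obtained the bound $C/\sqrt n$ by a short argument based on Schur's lemma and decoupling.

Consider the matrix and the subgroup
$$W=u_1\oplus\cdots\oplus u_n\in U(nN),\qquad H=SU(n)\otimes I\subset U(nN).$$
Given a representation $\pi$ of $U(nN)$, let $Q$ be the projection onto its $H$-invariant vectors, and set
$$\Lambda(u)=\sup\big\{\|Q\,\pi(W)\,Q\|\ :\ \pi \text{ irreducible},\ \dim\pi>1\big\}.$$
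This is the norm of convolution by the law of $hWh'$, for $h,h'$ independent and uniform in $H$, on the orthogonal complement of the powers of the determinant in $L_2(U(nN))$. The adjoint representation contributes exactly $\lambda(u)$. We prove in Theorem \ref{gap} that for $n\ge11$, for every $N$ and every $u$,
\begin{equation}\label{i1}
\lambda(u)\le\Lambda(u)\le 1-c\,(1-\lambda(u))^{1+C/n},
\end{equation}
where $c,C>0$ are absolute constants. When $u$ is a concatenation of $r$ tuples, each of length at least $11$ and with $\lambda\le1-\vp$, Theorem \ref{exact} gives the more precise estimate
\begin{equation}\label{i2}
\Lambda(u)\le\max\{\lambda(u),\,C_\vp/r\}.
\end{equation}
It follows that for $n\ge n_0$ independent Haar unitaries we have $\Lambda=\lambda$, almost surely for all large $N$. So for this operator the bounds of \cite{Ha,P2} hold in all representations at once.

Both \eqref{i1} and \eqref{i2} remain true on a product of any number of unitary groups, if $\lambda$ also measures the pairwise separation of the tuples in the sense of \cite{P1}. This is a spectral form of Goursat's lemma: the gap for the whole product is controlled by pairs of factors. The average over $H$ can be replaced by a finite one, independent of $N$ and $u$. Hence every quantum expander, and every separated family of them, yields a finite set with a uniform spectral gap in all nontrivial representations of the corresponding special unitary groups (Corollary \ref{finite}).

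The opposite passage, from a group with a spectral gap to a quantum expander, is classical; see \cite{P1}. In our direction the closest results that we know are the following.
Bourgain and Gamburd \cite{BG} proved a gap in all representations for generators of dense subgroups of $SU(N)$ with algebraic entries, without uniformity in $N$. Uniformity in both $N$ and $\pi$ was recently reached by Anshu, Balasubramanian, Haferkamp, Harrow and Tan \cite{A}, building on \cite{BH,HLT,Ka}, for particular generators made from Clifford and $T$ gates. In \eqref{i1} there is no arithmetic hypothesis, and the bound survives perturbations of $u$ whose size in operator norm does not depend on $N$.
For Haar unitaries $U_j$, the sums $\sum\pi(U_j)$ were studied in \cite{HH,BC,MS,CGV}; the last paper reaches $\dim\pi\le\exp N^{1/3-\delta}$. Our operator is a different one, since it includes the average over $H$, but there is no restriction on $\dim\pi$.
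For separated families, \cite{P3} gives a gap in the representation $\sigma\otimes\bar\sigma$, where $\sigma$ is the direct sum of the family.

The proof uses the operators
$$L_\nu=\int Q\,d\pi(e_{12}\otimes w)^*d\pi(e_{12}\otimes w)\,Q\ d\nu(w),$$
where $\nu$ is the law of a random word in the $u_j$. We show that doubling the length of the words can at most square the lowest eigenvalue of $L_\nu$, up to constants and a linear term. If $\pi$ has degree $d$, words of length $O(\log d)$ already make this eigenvalue of order $d/n$. Hence it cannot be small for words of length two. A second moment inequality, with constants independent of $N$ and $\pi$, gives both the doubling estimate and the return from the Lie algebra to the group. The use of a quadratic Casimir operator to bound a gap in all representations appears in \cite{HLT}. The relation $[e_{12}\otimes w,e_{23}\otimes w']=e_{13}\otimes ww'$ plays here a role like the one it has for elementary matrices over rings in \cite{Ka}.

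\medskip
We now fix the notation, directly for families. Let $T$ be a finite set, let $N_t\ge1$ for $t\in T$, and put
$$\cK=\bigoplus_t\CC^{N_t},\qquad A=\bigoplus_tM_{N_t},\qquad V=\CC^n\otimes\cK,\qquad G=U(M_n\otimes A)=\prod_tU(nN_t).$$
Let $u_1,\dots,u_n\in U(A)$, let $W=\sum e_{aa}\otimes u_a\in G$, and let $H=SU(n)\otimes1\subset G$. We write $\nu_\infty$ for the Haar probability on $U(A)$. Then $P=\int w\otimes\bar w\,d\nu_\infty$ is the projection of $\cK\otimes\overline{\cK}$ onto the span of the identities of the blocks. Put
$$\Phi=\frac1n\sum\nolimits_a u_a\otimes\bar u_a,\qquad \lambda(u)=\|\Phi(1-P)\|.$$
Thus $\lambda(u)$ is the largest of the numbers $\lambda(u(t))$ and $\|n^{-1}\sum u_a(t)\otimes\overline{u_a(t')}\|$, $t\ne t'$. We define $\Lambda(u)$ as above, with $G$ in place of $U(nN)$. The $H$-invariant vectors of $V\otimes\bar V$ form a copy of $\cK\otimes\overline\cK$, on which $W$ is compressed to $\Phi$, and the one-dimensional subrepresentations span the range of $P$. So $\lambda(u)\le\Lambda(u)$.

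Throughout, $n\ge11$, and $\pi$ is an irreducible unitary representation of $G$ on a space $\cH$ of dimension $>1$. We assume that $\cH_0=Q\cH$ is nonzero, since otherwise there is nothing to estimate. Multiplying $\pi$ by powers of the determinants does not change $\|Q\pi(W)Q\|$. We may therefore assume that $0$ is a median of the entries of each highest weight $\alpha(t)\in\mathbb Z^{nN_t}$. The \emph{degree} of $\pi$ is then
$$d=\sum\nolimits_t\sum\nolimits_i|\alpha_i(t)|\ge1,$$
and $\pi$ is contained in $V^{\otimes p}\otimes\bar V^{\otimes q}$ for some $p,q$ with $p+q=d$.

Let $J$ be the complex linear extension of $d\pi$ to $M_n\otimes A$. It preserves commutators and adjoints. For $a\ne b$ and $w\in U(A)$ we set
$$J_{ab}(w)=J(e_{ab}\otimes w),\qquad D_{ab}(w)=J_{ab}(w)^*J_{ab}(w).$$
For a probability $\nu$ on $U(A)$, we regard $L_\nu=\int QD_{12}(w)Q\,d\nu(w)$ as a positive operator on $\cH_0$. We call $\nu$ symmetric if it is invariant under $w\mapsto w^*$. Traces and Schatten norms $\|\cdot\|_s$ are not normalized. The letters $c,C$ denote positive absolute constants, which may change from line to line.

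\section{A second moment inequality}

Fix $v\in\cH_0$, and for $w,w'\in U(A)$ put
$$\delta(w)=\|J_{12}(w)v\|^2,\qquad m(w,w')=\|J_{12}(w)J_{34}(w')v\|^2=\la D_{12}(w)v,D_{34}(w')v\ra.$$
Every permutation matrix has a scalar multiple in $SU(n)$. So expressions of this kind do not change when the indices are permuted, and we will use this without comment.

Let $h_{ab}=e_{aa}-e_{bb}$. Since $w$ is unitary, $[J_{ab}(w),J_{ab}(w)^*]=J(h_{ab}\otimes1)$, and this operator annihilates $v$. Hence
\begin{equation}\label{flip}
D_{ab}(w)v=D_{ba}(w^*)v.
\end{equation}
In particular $\delta$ and $m$ are unchanged if an argument is replaced by its adjoint, and $m$ is symmetric. The same commutation relation shows that
\begin{equation}\label{sl2}
\|J_{ab}(w)\xi\|^2=\|J_{ba}(w^*)\xi\|^2+s\|\xi\|^2\qquad\text{if }J(h_{ab}\otimes1)\xi=-s\xi.
\end{equation}

\begin{lem}\label{pairs}
Write $m=m(w,w')$, $\delta=\delta(w)$ and $\delta'=\delta(w')$. The number $\la D_{ab}(w)v,D_{a'b'}(w')v\ra$ equals $m$ if $\{a,b\}$ and $\{a',b'\}$ are disjoint. Its modulus is at most $2m+(\delta+\delta')/2$ if they have one common element, and at most $4m+\delta+\delta'$ if they coincide. Moreover
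\begin{equation}\label{prod}
\delta(ww')\le\delta+\delta'+4m-2\Re\la D_{12}(w)v,D_{23}(w')v\ra .
\end{equation}
\end{lem}

\begin{proof}
The disjoint case is the definition of $m$. Let $E\simeq\CC^2\otimes\CC^2$ be the span of the $e_{ab}$ with $a\in\{1,3\}$ and $b\in\{2,4\}$. The map
$$E\otimes E\to\cH,\qquad \sigma\otimes\sigma'\mapsto J(\sigma\otimes w)J(\sigma'\otimes w')v,$$
is equivariant under $SU(2)\times SU(2)\subset H$. The space $E\otimes E$ splits into four inequivalent irreducible subspaces, according to symmetry or antisymmetry in the two row indices and in the two column indices. By Schur's lemma their images are orthogonal, and the map multiplies squared norms on them by four numbers $\kappa_{\pm\pm}\ge0$. For the tensors
$$e_{12}\otimes e_{34},\qquad e_{12}\otimes e_{14},\qquad e_{12}\otimes e_{32},\qquad e_{12}\otimes e_{12}$$
the squared norms of the images are respectively
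$$\tfrac14\sum\kappa_{\pm\pm},\qquad \tfrac12(\kappa_{++}+\kappa_{+-}),\qquad\tfrac12(\kappa_{++}+\kappa_{-+}),\qquad\kappa_{++}.$$
The first is $m$. Therefore
\begin{equation}\label{schur}
\|J_{12}(w)J_{14}(w')v\|^2\le2m,\quad \|J_{12}(w)J_{32}(w')v\|^2\le2m,\quad\|J_{12}(w)J_{12}(w')v\|^2\le4m.
\end{equation}

Now let $e=J_{12}(w)$ and $f=J_{23}(w')$. By \eqref{sl2} with $s=1$ and \eqref{schur},
$$\|efv\|^2=\|e^*fv\|^2+\delta'\le2m+\delta',\qquad \|fev\|^2=\|f^*ev\|^2+\delta\le2m+\delta.$$
Since $e^*$ commutes with $f$, we have $\la e^*ev,f^*fv\ra=\la fev,efv\ra$. This gives the bound for one common index; the other orientations of the two pairs follow from \eqref{flip}. It also gives \eqref{prod}, because $ef-fe=J_{13}(ww')$.

Finally let $e=J_{12}(w)$ and $f=J_{12}(w')$. These commute, and $e^*ev=ee^*v$, so
$$\la e^*ev,f^*fv\ra=\la fee^*v,fv\ra=\la fe^*v,e^*fv\ra.$$
By \eqref{sl2} with $s=2$ and \eqref{schur}, we have $\|fe^*v\|^2\le4m+2\delta$ and $\|e^*fv\|^2\le4m+2\delta'$. The last bound follows.
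\end{proof}

Let $(\sigma_i)$ be an orthonormal basis of the traceless $n\times n$ matrices. The operator
$$S_\nu=\sum\nolimits_i\int J(\sigma_i\otimes w)^*J(\sigma_i\otimes w)\,d\nu(w)$$
does not depend on the basis, so it commutes with $\pi(H)$. By Schur's lemma, each of its $n^2-1$ terms is compressed by $Q$ to $L_\nu$. Hence
\begin{equation}\label{SL}
S_\nu v=(n^2-1)L_\nu v\qquad(v\in\cH_0).
\end{equation}
For a symmetric $\nu$ we write $D_{ab}=\int D_{ab}(w)\,d\nu(w)$ and
$$M_0=\la D_{12}v,D_{34}v\ra,\qquad M_1=\la D_{12}v,D_{23}v\ra,\qquad M_2=\|D_{12}v\|^2.$$
By \eqref{flip} we have $D_{ab}v=D_{ba}v$. Thus $M_1$ is real, as one sees by exchanging the indices $1$ and $3$.

\begin{lem}\label{second}
Let $\nu$ be a symmetric probability on $U(A)$, let $v\in\cH_0$, and let $\delta=\la L_\nu v,v\ra$. Then
\begin{align}
M_2&\le4M_0+2\delta,\label{m2}\\
M_0&\le(1+C/n)\|L_\nu v\|^2+Cn^{-2}\delta,\label{m0}\\
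\la L_{\nu*\nu}v,v\ra&\le(2+C/n)\,\delta+C\|L_\nu v\|^2.\label{double}
\end{align}
\end{lem}

\begin{proof}
Integrating Lemma \ref{pairs} gives \eqref{m2}. Also
$$0\le\Big\|\sum\nolimits_{b\ge2}D_{1b}v\Big\|^2=(n-1)\big(M_2+(n-2)M_1\big),$$
so that
\begin{equation}\label{m1}
M_1\ge-M_2/(n-2).
\end{equation}

The matrices $e_{ab}$ ($a\ne b$) and $n^{-1/2}h_{ab}$ ($a<b$) form a Parseval frame for the traceless matrices. Hence
$$S_\nu=\sum_{a\ne b}D_{ab}+\frac1n\sum_{a<b}Z_{ab},\qquad Z_{ab}=\int J(h_{ab}\otimes w)^*J(h_{ab}\otimes w)\,d\nu(w).$$
Fix $a<b$. Let $Y_1,Y_2,Y_3=Z_{ab}$ be the analogous integrals for the three Pauli matrices on the indices $a,b$. Then $Y_1+Y_2=2(D_{ab}+D_{ba})$, and both $Y_1+Y_3$ and $Y_2+Y_3$ are conjugate to it under $\pi(H)$. Each of these three sums maps $v$ to a vector of norm $4M_2^{1/2}$. It follows that $\|Z_{ab}v\|\le6M_2^{1/2}$.

If $a,b\ge3$, then $Z_{ab}$ and $D_{12}$ are commuting positive operators, so $\la D_{12}v,Z_{ab}v\ra\ge0$. There are fewer than $2n$ other pairs $a<b$. Using \eqref{SL}, then \eqref{m1}, then \eqref{m2}, we obtain
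\begin{align*}
(n^2-1)\|L_\nu v\|^2=\la D_{12}v,S_\nu v\ra
&\ge(n-2)(n-3)M_0+4(n-2)M_1+2M_2-12M_2\\
&\ge(n-2)(n-3)M_0-14M_2\\
&\ge(n-10)(n+5)M_0-28\delta.
\end{align*}
As $n\ge11$, this proves \eqref{m0}. Lastly, \eqref{prod} and \eqref{m1} give
$$\la L_{\nu*\nu}v,v\ra\le2\delta+4M_0+2M_2/(n-2),$$
and \eqref{double} follows from \eqref{m2} and \eqref{m0}.
\end{proof}

We will return from the Lie algebra to the group through the following form of the Paley--Zygmund inequality.

\begin{lem}\label{PZ}
Let $X\ge0$ be an operator on $\cH$, and let $Z$ be an orthogonal projection with $XZ=0$. Assume that $QXQ$ is invertible on $\cH_0$ and that $\|Xv\|^2\le K\|QXv\|^2$ for all $v\in\cH_0$. Then $\|QZQ\|\le1-1/K$.
\end{lem}

\begin{proof}
Given a unit vector $\xi\in\cH_0$, choose $v\in\cH_0$ with $QXv=\xi$. Then
$$1=\la Xv,\xi\ra=\la Xv,(1-Z)\xi\ra\le K^{1/2}\|(1-Z)\xi\|.\qedhere$$
\end{proof}

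\section{Long words}

We first treat the Haar measure of $U(A)$, and then compare long words with it.

\begin{lem}\label{haar}
We have $L_{\nu_\infty}\ge d/(2n)$.
\end{lem}

\begin{proof}
Let $\Omega_t=\sum J(e)^*J(e)$, where $e$ runs over the matrix units of $M_n\otimes M_{N_t}$. Let $\Omega_t'=\sum J(1\otimes e)^*J(1\otimes e)$, where $e$ runs over those of $M_{N_t}$. By the orthogonality relations for $\nu_\infty$,
$$S_{\nu_\infty}=\sum\nolimits_tN_t^{-1}\big(\Omega_t-n^{-1}\Omega_t'\big).$$
The operators $\Omega_t$ and $\Omega'_t$ are the Casimir operators of $U(nN_t)$ and of $1\otimes U(N_t)$. For any unitary group, the Casimir operator acts on the representation of highest weight $\alpha$ as $f(\alpha)+g(\alpha)$, where
$$f(\alpha)=\sum\nolimits_i\alpha_i^2,\qquad g(\alpha)=\sum\nolimits_{i<j}|\alpha_i-\alpha_j|.$$
Both functions are convex and invariant under permutations.

Fix $t$ and let $\alpha=\alpha(t)$. A highest weight $\beta$ for $1\otimes U(N_t)$ in $\cH$ has the form $\beta_i=\sum_a\gamma_{ai}$, where $(\gamma_{ai})$ is a weight for $U(nN_t)$. The vector $\tilde\beta$ with entries $\tilde\beta_{ai}=\beta_i/n$ is an average of permutations of $\gamma$. So it lies in the convex hull of the permutations of $\alpha$. Since $f(\tilde\beta)=f(\beta)/n$ and $g(\tilde\beta)=ng(\beta)$,
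$$n^{-1}\big(f(\beta)+g(\beta)\big)\le f(\alpha)+n^{-2}g(\alpha).$$
Hence $\Omega_t-n^{-1}\Omega_t'\ge(1-n^{-2})g(\alpha)$. Because $0$ is a median of $\alpha$,
$$g(\alpha)=\tfrac12\sum\nolimits_j\sum\nolimits_i|\alpha_i-\alpha_j|\ge\tfrac12nN_t\sum\nolimits_i|\alpha_i|.$$
We conclude by summing over $t$ and using \eqref{SL}.
\end{proof}

Besides averages of $w\otimes\bar w$, we will meet averages of $w\otimes w^*$. Partial transposition may multiply the operator norm by the dimension, so these need a separate argument. The truncation used below comes from \cite[Lemma 1.11]{P1}.

\begin{lem}\label{transp}
Let $\rho$ be a probability on $U(A)$ with $\|\int w\otimes\bar w\,d\rho-P\|\le\theta\le1$. Then
$$\Big\|\int w\otimes w^*\,d(\rho*\rho)-\int w\otimes w^*\,d\nu_\infty\Big\|\le5\theta^{1/4}.$$
\end{lem}

\begin{proof}
We work on the block indexed by $t,t'\in T$. After exchanging the factors and taking adjoints if needed, we may assume that $N=N_t\ge N'=N_{t'}$. We write $w$ and $w'$ for the components $w(t)$ and $w(t')$. Let $B$ and $B_\infty$ be the two integrals on this block. They act on $N\times N'$ matrices, with $B\xi=\int w\xi\bar w'\,d(\rho*\rho)$.

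The partial transpose of $B-B_\infty$ has norm at most $\theta^2$, and partial transposition preserves the Hilbert--Schmidt norm. So $\|B-B_\infty\|\le N\theta^2$, which suffices when $N\theta\le1$. Assume from now on that $N\theta>1$. The operator $B_\infty$ is $0$ or $N^{-1}$ times the flip, so $\|B_\infty\|\le\theta$. It remains to show that $\|B\|\le4\theta^{1/4}$.

Let $\|\xi\|_2,\|\eta\|_2\le1$. Write $\eta=\eta_0+\eta_1$, where $\eta_0$ keeps the singular values that are at most $(\theta N)^{-1/2}$. Then $\|\eta_1\|_1\le(\theta N)^{1/2}$, while $\|\xi\|_1\le N^{1/2}$. Factor $\xi=|\xi^*|^{1/2}x$ and $\eta_1=|\eta_1^*|^{1/2}y$ with $\|x\|_4,\|y\|_4\le1$. By H\"older's inequality,
$$|\tr(w\xi\bar w'\eta_1^*)|\le\big\||\eta_1^*|^{1/2}w|\xi^*|^{1/2}\big\|_2 .$$
Therefore
$$|\la B\xi,\eta_1\ra|^2\le\int\tr\big(|\eta_1^*|\,w|\xi^*|w^*\big)\,d(\rho*\rho)\le\theta^2+N^{-1}\|\xi\|_1\|\eta_1\|_1\le2\theta^{1/2}.$$

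For $\eta_0$, let $g,h,k$ be independent with law $\rho$, and let $\Psi(x)=\E\,gxg^*$ on $M_N$. We have
$$\la B\xi,\eta_0\ra=\E\tr(gh\,\xi\,\bar g'\bar h'\eta_0^*)=\E_g\tr\big(\xi\bar g'\cdot\E_h(\bar h'\eta_0^*gh)\big).$$
By the Cauchy--Schwarz inequality,
$$|\la B\xi,\eta_0\ra|^2\le\E_g\big\|\E_h(\bar h'\eta_0^*gh)\big\|_2^2
=\E\tr\big(\Psi(hk^*)\,\eta_0\bar k'^*\bar h'\eta_0^*\big)\le(\theta N)^{-1/2}\,\E\|\Psi(hk^*)\|_2.$$
Now $\|\Psi(hk^*)\|_2\le\theta N^{1/2}+N^{-1/2}|\tr hk^*|$, and
$$\E|\tr hk^*|^2=\tr(\Psi\Psi^*)\le1+N^2\theta^2\le2N^2\theta^2.$$
Thus $|\la B\xi,\eta_0\ra|^2\le3\theta^{1/2}$, and $\|B\|\le(\sqrt2+\sqrt3)\theta^{1/4}$.
\end{proof}

\begin{lem}\label{lie}
Assume that $\vp=1-\lambda(u)>0$. Let $\nu$ be the law of $u_a^*u_b$, where $a$ and $b$ are independent and uniform in $\{1,\dots,n\}$. Then
$$nL_\nu\ge c\,\vp^{1+C/n}.$$
\end{lem}

\begin{proof}
Let $\nu_j$ be the $2^j$-th convolution power of $\nu$. It is symmetric, and
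$$\Big\|\int w\otimes\bar w\,d\nu_j-P\Big\|\le\exp(-2^{j+1}\vp).$$
Let $\ell_j$ be the lowest eigenvalue of $L_{\nu_j}$.

We first bound $\ell_j$ from below for large $j$. On $V^{\otimes p}\otimes\bar V^{\otimes q}$, the operator $J(x)$ is a sum of $d$ terms, each acting on one leg as $x$ or as minus its transpose. So $S_{\nu_j}$ is a sum of $d^2$ terms, indexed by pairs of legs. When the two legs coincide, the term does not depend on the measure, because $w^*w=1$. Any other term is, up to sign, a tensor product of two operators.

The first acts on two copies of $\CC^n$. It is $F-1/n$ or $n\Pi-1/n$, where $F$ is the flip and $\Pi$ is the projection onto $\sum e_a\otimes\bar e_a$. Its norm is at most $(n^2-1)/n$. The second is the $\nu_j$-average of $w\otimes\bar w$ or of $w\otimes w^*$, up to adjoints and complex conjugation. By \eqref{SL} and Lemma \ref{transp}, applied to $\rho=\nu_{j-1}$, we obtain for $j\ge1$
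$$\|L_{\nu_j}-L_{\nu_\infty}\|\le5d^2n^{-1}\exp(-2^j\vp/4).$$
Let $k$ be the least integer with $2^k\ge4\vp^{-1}\log(20d)$. Lemma \ref{haar} then gives
\begin{equation}\label{end}
\ell_k\ge d/(4n),\qquad 2^k\le8\vp^{-1}\log(20d).
\end{equation}

Next we apply \eqref{double} to a lowest eigenvector of $L_{\nu_j}$. For some absolute $C_0\ge4$, and with $\beta=C_0/n$, this gives
$$\ell_{j+1}\le(2+\beta)\ell_j+C_0\ell_j^2.$$
Put $y_j=\log(1+C_0\ell_j)$. Since $1+C_0\ell_{j+1}\le(1+C_0\ell_j)^2+\beta C_0\ell_j$, we have
\begin{equation}\label{rec}
y_{j+1}\le2y_j+\beta\min(y_j,1).
\end{equation}
In particular $y_{j+1}\le2^\gamma y_j$, where $\gamma=1+\beta$ is bounded by an absolute constant. By \eqref{end}, $y_k\ge\log(1+d/n)$.

If $d\le n^2$, then
$$ny_0\ge n2^{-\gamma k}y_k\ge c\,\vp^\gamma\,\frac{\min(d,n)}{(\log 20d)^\gamma}\ge c\,\vp^\gamma\,\frac{\sqrt d}{(\log 20d)^\gamma}\ge c\,\vp^\gamma.$$
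If $d>n^2$, then $y_k\ge\frac12\log d>1$. Let $i\le k$ be the first index with $y_i\ge1$. If $i=0$, then $y_0\ge1$. Otherwise $y_i\le2+\beta$, and \eqref{rec} shows that $y_j+\beta$ at most doubles at each step. Hence $\frac12\log d\le C2^{k-i}$, and so $2^i\le C/\vp$ by \eqref{end}. This gives $y_0\ge2^{-\gamma i}\ge c\,\vp^\gamma$.

In all cases $ny_0\ge c\,\vp^\gamma$, and the lemma follows since $C_0\ell_0\ge y_0$.
\end{proof}

\section{The spectral gap}

\begin{thm}\label{gap}
There are absolute constants $c,C>0$ such that, for every $n\ge11$, every $A=\bigoplus_{t\in T}M_{N_t}$ and every $u\in U(A)^n$,
$$\lambda(u)\le\Lambda(u)\le1-c\,(1-\lambda(u))^{1+C/n}.$$
\end{thm}

\begin{proof}
We may assume that $\vp=1-\lambda(u)>0$. Put $w_{ab}=u_a^*u_b$ and
$$X=\sum\nolimits_{a\ne b}D_{ab}(w_{ab}),\qquad Z=\pi(W)^*Q\pi(W).$$
Since $W^*(e_{ab}\otimes1)W=e_{ab}\otimes w_{ab}$, we have $XZ=0$. Let $\nu$ be as in Lemma \ref{lie}. The terms $a=b$ contribute nothing to $L_\nu$, so $QXQ=n^2L_\nu$.

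Let $v\in\cH_0$, and expand $\|Xv\|^2$ using Lemma \ref{pairs}. A given ordered pair $(a,b)$ has exactly one index in common with $4(n-2)$ ordered pairs, and both indices in common with two. Hence
$$\|Xv\|^2\le4\sum_{a,b,a',b'}m(w_{ab},w_{a'b'})+4n\sum_{a,b}\delta(w_{ab})=4n^4M_0+4n^3\la L_\nu v,v\ra.$$
Let $\ell$ be the lowest eigenvalue of $L_\nu$, so that $\la L_\nu v,v\ra\le\ell^{-1}\|L_\nu v\|^2$. By \eqref{m0} and Lemma \ref{lie},
$$\|Xv\|^2\le C\Big(1+\frac1{n\ell}\Big)\|n^2L_\nu v\|^2\le C\vp^{-1-C/n}\|QXv\|^2.$$
Lemma \ref{PZ} now gives $\|Q\pi(W)Q\|^2=\|QZQ\|\le1-c\,\vp^{1+C/n}$.
\end{proof}

Repeating a tuple does not change $\lambda$, so shorter tuples are covered after repetition. To pass to finite sets, we identify $SU(n)$ with $H$.

\begin{cor}\label{finite}
Let $n\ge11$ and $0<\rho<1$. Let $h_1,\dots,h_m\in SU(n)$ satisfy $\|\sum\sigma(h_i)\|\le\rho m$ for every nontrivial irreducible representation $\sigma$ of $SU(n)$. If $u\in U(A)^n$ and $\lambda(u)\le1-\vp$, then for every irreducible representation $\pi$ of $\prod_tU(nN_t)$ of dimension $>1$,
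$$\Big\|\frac1{m^2}\sum\nolimits_{i,j}\pi(h_iWh_j)\Big\|\le1-c\,(1-\rho)^2\vp^{1+C/n}.$$
\end{cor}

\begin{proof}
Let $Y=\rho+(1-\rho)Q$. Then $m^{-1}\sum\pi(h_i)=BY=YB$ for some contraction $B$. So the left side is at most
$$\|Y\pi(W)Y\|\le(1-\rho)^2\Lambda(u)+1-(1-\rho)^2.\qedhere$$
\end{proof}

\begin{rem}
Such elements $h_i$ exist for each $n$ by \cite{BG}. By \cite[Corollary 2.18]{A}, both $m$ and $\rho$ can be taken independent of $n$. Multiplying each tuple $u(t)$ by a scalar of modulus one does not change $\lambda(u)$, so we may arrange that $W\in\prod_tSU(nN_t)$. Every irreducible representation of this group extends to $G$. Thus the $m^2$ elements $h_iWh_j$ have a spectral gap on $L_2(\prod_tSU(nN_t))$, bounded below in terms of $\vp$ alone.
\end{rem}

\begin{rem}
Neither $|T|$ nor the $N_t$ appear in the bounds. In particular they apply to the separated families of $\exp(\beta nN^2)$ quantum expanders constructed, for large $n$, in \cite[Theorem 1.3]{P1}. They also hold for infinite $T$, with a supremum in the definition of $\lambda$, because an irreducible representation of a product of compact groups involves only finitely many factors.
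\end{rem}

\section{When the adjoint representation is extremal}

For representations of small degree we can describe $\cH_0$ explicitly. We use the classical factorization of Jucys \cite{Ju}, in the way that is customary in Weingarten calculus.

\begin{lem}\label{low}
Assume that $d<n$. Then $p=q$, and whenever $z\in(0,1]$ satisfies $z\ge\lambda(u)$ and $nz^2\ge2(p-1)$,
$$\|Q\pi(W)Q\|\le z^p\exp\frac{3p(p-1)}{nz^2}.$$
\end{lem}

\begin{proof}
The center of $SU(n)$ fixes $\cH_0\ne0$, so $n$ divides $p-q$, and hence $p=q$. For $\sigma\in S_p$, let $\omega_\sigma\in(\CC^n)^{\otimes p}\otimes(\overline{\CC^n})^{\otimes p}$ be the unit vector that carries $n^{-1/2}\sum e_a\otimes\bar e_a$ on the $i$-th leg and the $\sigma(i)$-th conjugate leg, for each $i$. By Schur--Weyl duality, every $v\in\cH_0$ can be written
$$v=\sum\nolimits_\sigma\omega_\sigma\otimes\phi_\sigma,\qquad\phi_\sigma\in\cK^{\otimes p}\otimes\overline\cK^{\otimes p}.$$
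Put $\psi_\sigma=(\omega_\sigma^*\otimes1)v$. Then $\psi=\Gamma\phi$ and $\|v\|^2=\la\Gamma\phi,\phi\ra$, where $\Gamma$ is the Gram matrix of the $\omega_\sigma$.

Let $|\sigma|$ be the least number of transpositions with product $\sigma$. The matrix $\Gamma$ is the convolution by
$$\sum_\beta n^{-|\beta|}\beta=\prod_{i=1}^p\Big(1+\frac1n\sum_{j<i}(j\,i)\Big).$$
Inverting each factor by a geometric series, we find that $\Gamma^{-1}$ is the convolution by a function $g$, and that
\begin{equation}\label{wg}
\sum_\alpha|g(\alpha)|z^{-2|\alpha|}\le K,\qquad\sum_\beta(nz^2)^{-|\beta|}\le K,
\end{equation}
where
$$K=\prod_{i=1}^{p-1}\Big(1-\frac i{nz^2}\Big)^{-1}\le\exp\frac{p(p-1)}{nz^2}.$$
In particular $\|\Gamma^{\pm1}\|\le K$. So $\|\phi\|,\|\psi\|\le K^{1/2}$ when $\|v\|=1$.

The representation $\pi$ does not occur in $V^{\otimes(p-1)}\otimes\bar V^{\otimes(p-1)}$, all of whose weights have $\ell_1$-norm less than $d$. Hence $v$ is annihilated by the projection $\Pi\otimes P$ onto the $G$-invariant vectors of any pair of legs $V\otimes\bar V$. It follows that, for each $i$, the vector $\psi_\sigma$ is annihilated by $P$ acting on the pair $(i,\sigma(i))$.

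Let $v'\in\cH_0$ be a second unit vector, with coefficients $\phi'_\sigma$. Then
$$\la\pi(W)v,v'\ra=\sum_{\sigma,\alpha,\beta}g(\alpha)\,\la R_{\sigma\alpha\beta,\sigma\alpha}\,\psi_\sigma,\ \phi'_{\sigma\alpha\beta}\ra,$$
where $R_{\tau',\tau}=(\omega_{\tau'}^*\otimes1)(W^{\otimes p}\otimes\bar W^{\otimes p})(\omega_\tau\otimes1)$. Explicitly,
$$R_{\tau\beta,\tau}=n^{-p}\sum\nolimits_a\bigotimes\nolimits_i(u_{a_i}\otimes\bar u_{a_i}).$$
Here the $i$-th factor acts on the pair $(i,\tau(i))$, and the sum is over the sequences $(a_1,\dots,a_p)$ that are constant on the cycles of $\beta$. So $R_{\tau\beta,\tau}$ is $n^{-|\beta|}$ times a tensor product of contractions, one for each cycle, and a fixed point contributes $\Phi$.

When this operator is applied to $\psi_\sigma$, with $\tau=\sigma\alpha$, each common fixed point of $\alpha$ and $\beta$ therefore contributes a factor $\lambda(u)\le z$. There are at least $p-2|\alpha|-2|\beta|$ such points. Thus
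$$\|R_{\sigma\alpha\beta,\sigma\alpha}\,\psi_\sigma\|\le n^{-|\beta|}z^{p-2|\alpha|-2|\beta|}\|\psi_\sigma\|.$$
By the Cauchy--Schwarz inequality in $\sigma$ and \eqref{wg}, we get $|\la\pi(W)v,v'\ra|\le z^pK^3$.
\end{proof}

\begin{thm}\label{exact}
Let $0<\vp\le1/2$. Let $u\in U(A)^n$ be a concatenation of $r$ tuples $u^{(1)},\dots,u^{(r)}$, each of length at least $11$ and such that $\lambda(u^{(i)})\le1-\vp$. Then
$$\lambda(u)\le\Lambda(u)\le\max\big\{\lambda(u),\,C\vp^{-C}r^{-1}\big\},$$
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
Write $\lambda=\lambda(u)$. By convexity $\lambda\le1-\vp$.

Assume first that $d\le\vp n/100$. If $p=1$, Lemma \ref{low} gives $\|Q\pi(W)Q\|\le\lambda$. If $p\ge2$, we take $z=\max\{\lambda,(6p/\vp n)^{1/2}\}$ and obtain
$$\|Q\pi(W)Q\|\le(ze^{\vp/2})^p.$$
If $z=\lambda$, this is at most $\lambda^{p/2}\le\lambda$, because $\lambda e^\vp\le1$. Otherwise, since $12p/\vp n\le1/16$, it is at most
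$$\Big(\frac{12p}{\vp n}\Big)^{p/2}\le\frac{12p}{\vp n}\,4^{2-p}\le\frac C{\vp r}.$$

Assume now that $d>\vp n/100$. Let $I_1,\dots,I_r$ be the index sets of the $r$ tuples. Let $G_i\subset G$ be the copy of $U(M_{|I_i|}\otimes A)$ acting on the indices in $I_i$. These subgroups commute, and $W=W_1\cdots W_r$ with $W_i\in G_i$. Let $Q_i$ be the projection onto the vectors fixed by $SU(I_i)\otimes1$. Let $Z_i$ be the projection onto those fixed by the commutator subgroup of $G_i$; it commutes with every $\pi(G_j)$.

On the range of $1-Z_i$, the group $G_i$ acts by irreducible representations of dimension $>1$. By Theorem \ref{gap}, the contraction $B_i=Q_i\pi(W_i)Q_i$ has norm at most $1-s$ there, where $s=c\,\vp^C\in(0,1)$. Hence $B_i=Y_i^{1/2}B_i'Y_i^{1/2}$, where $Y_i=1-s+sZ_i$ and $\|B_i'\|\le1$. Since $Q\le Q_i$, we have $Q\pi(W)Q=QB_1\cdots B_rQ$, and so
\begin{equation}\label{blocks}
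\|Q\pi(W)Q\|\le\|QY_1\cdots Y_rQ\|\le\E\,\|QZ_EQ\|.
\end{equation}
Here $Z_E=\prod_{i\in E}Z_i$, and $E$ is a random subset of $\{1,\dots,r\}$ that contains each point independently with probability $s$.

Fix $E$ with $k=|E|\ge1$. Choose two distinct indices $a_i,b_i\in I_i$ for each $i\in E$, and put
$$X=\sum_{i\in E}\int D_{a_ib_i}(w)\,d\nu_\infty(w).$$
Then $XZ_E=0$ and $QXQ=kL$, where $L=L_{\nu_\infty}$. By Lemma \ref{haar}, $L\ge\vp/200$. The pairs $\{a_i,b_i\}$ are disjoint and $k\le n$. So Lemma \ref{second} gives, for $v\in\cH_0$,
$$\|Xv\|^2=k(k-1)M_0+kM_2\le(1+C/k)\|kLv\|^2+Ck\la Lv,v\ra\le\Big(1+\frac C{\vp k}\Big)\|QXv\|^2.$$
By Lemma \ref{PZ}, $\|QZ_EQ\|\le C\vp^{-1}(1+|E|)^{-1}$, and this also holds when $E$ is empty. Since $\E(1+|E|)^{-1}\le(sr)^{-1}$, the theorem follows from \eqref{blocks}.
\end{proof}

\begin{cor}\label{random}
There is an absolute $n_0$ with the following property. Fix $n\ge n_0$, and for each $N$ let $U^{(N)}$ be an $n$-tuple of independent Haar unitaries of size $N$. Then almost surely
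$$\Lambda(U^{(N)})=\lambda(U^{(N)})\quad\text{for all large }N,\qquad\text{and}\qquad\lim_{N\to\infty}\Lambda(U^{(N)})=\frac{2\sqrt{n-1}}n.$$
\end{cor}

\begin{proof}
By the theorem of \cite{P2}, there is an absolute $k\ge11$ such that a Haar tuple of any fixed length at least $k$ has $\lambda\le1/2$, almost surely for all large $N$. Cut $U^{(N)}$ into $\lfloor n/k\rfloor$ tuples of length at least $k$. Theorem \ref{exact} gives $\Lambda\le\max\{\lambda,C/n\}$.

On the other hand, every $u\in U(N)^n$ satisfies
$$1+N^2\lambda(u)^2\ge\|\Phi\|_2^2=n^{-2}\sum\nolimits_{a,b}|\tr u_a^*u_b|^2\ge N^2/n.$$
So $\lambda\ge(2n)^{-1/2}\ge C/n$ when $N^2\ge2n$ and $n\ge n_0$. This proves the first assertion. The almost sure limit of $\lambda(U^{(N)})$ is known to be $2\sqrt{n-1}/n$; see \cite{Ha} and \cite[Theorem 1.1]{MS}.
\end{proof}

\begin{rem}
The order $1/r$ in Theorem \ref{exact} cannot be improved. Take $A=\CC\oplus\CC$, $n=12r$ and $u_a=(1,(-1)^a)$. Then $\lambda=0$ for $u$ and for each block of $12$ consecutive terms. Let $\pi=\bar\sigma\otimes\sigma$ on $U(n)\times U(n)$, where $\sigma$ is the symmetric square. Then $Q\pi(W)Q$ is the normalized character of $\sigma$ at the diagonal matrix with entries $(-1)^a$, which equals $1/(n+1)$.
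\end{rem}

\begin{rem}
The subgroup $H$ is used in an essential way. Our results do not decide whether finitely many independent Haar elements of $SU(N)$, by themselves, almost surely have a gap in all representations, which is the question of \cite{GJS} when $N=2$. We also do not know whether the exponent $1+C/n$ in Theorem \ref{gap} can be replaced by $1$. It can when $n\ge\log(1/(1-\lambda(u)))$, and in that range $1-\Lambda(u)$ and $1-\lambda(u)$ are equivalent up to an absolute constant.
\end{rem}

\end{document}
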